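\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}

\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\C{{\mathcal C}}
\def\D{{\mathcal D}}
\def\G{{\mathcal G}}
\def\LL{{\mathcal L}}
\def\M{{\mathcal M}}
\def\N{{\mathcal N}}
\def\V{{\mathcal V}}
\def\a{\alpha}
\def\e{\epsilon}
\def\dist{\mathop{\rm dist}\nolimits}
\def\supp{\mathop{\rm supp}\nolimits}

\begin{document}
\title{Eignets with free centers:\\ the number of neurons needed for an individual function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\XX$ be a closed Riemannian manifold of dimension $\a$, and let $G$ be a kernel whose coefficients in the eigenfunctions of the Laplacian decay like the frequency to the power $-\beta$. We study approximation by eignets $\sum_{k=1}^N a_kG(\circ,y_k)$ when neither the centers nor the coefficients are restricted and the cost is the number $N$ of neurons. For $1<p\le\infty$, every $\beta>\a/p'$, every individual function and every $N$, we determine the degree of approximation in $L^p$, up to constant factors in the error and in $N$. The answer is a modulus formed from the local distances, on disjoint annuli, between the function and the solutions of the homogeneous equation associated with $G$. In the uniform norm the constants in the error are $1$ and $1+\e$. A greedy choice of centers then matches the accuracy of the best $N$--neuron eignet to within the factor $1+\e$, using $O(N)$ neurons. We deduce an equivalence theorem for all power rates, including the saturation rate and faster ones. The main tool is a localization theorem for functions with prescribed zeros, which holds uniformly over all scales and remains true in $L^1$ for nonlocal operators.
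\end{abstract}

\section{Introduction}

Kernel networks are a standard tool for learning a function from data that lie on a manifold $\XX$. Many of the kernels used for this purpose have the form
$$
G(x,y)=\sum_{j\ge 0}b(\ell_j)\phi_j(x)\phi_j(y),
$$
where $\phi_j$ and $\ell_j^2$ are the eigenfunctions and eigenvalues of a Laplacian, and $b(t)$ decays like $t^{-\beta}$. The Mat\'ern kernels, with $b(t)=(1+t^2)^{-\beta/2}$, are typical. Mhaskar \cite{eignet} called a sum $\sum_{k=1}^N a_kG(\circ,y_k)$ an \emph{eignet} with $N$ \emph{neurons}, and proved matching direct and converse theorems for approximation by eignets. In his theory the cost of a network is measured by the minimal separation of its centers. The converse theorems for radial and spherical basis functions in \cite{sw, mnpw, ward, wenzel} are likewise stated in terms of the separation or the mesh norm. With this cost, evenly spread centers are as good as any, and the smoothness classes obtained in \cite{eignet} are those of linear approximation by eigenfunctions.

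The cost of storing and evaluating a network, however, is the number of its neurons, and a great many neurons can be saved by crowding the centers near the singularities of the target function. DeVore and Ron \cite{dr} proved direct theorems of this kind for surface splines and similar kernels, and Hangelbroek and Ron \cite{hr} did so for Gaussians of variable width. These results give sufficient conditions for a rate of convergence. They leave open how many neurons a given function needs. In one variable, where the model case is approximation by splines with free knots, there are converse theorems in terms of generalized variations \cite{bp, br74} and in terms of Besov spaces \cite{pet}; for rational functions see \cite{pek}. We are not aware of a published converse theorem in terms of the number of neurons for eignets in dimension two or more. For Gaussians of variable width, the natural Bernstein inequality is known to fail \cite{failure}.

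There are two sources of difficulty. Free centers may cluster on as many as $N$ different scales, and there is no bound on the coefficients in terms of $N$. Moreover, every neuron acts on the whole manifold, so that errors made on different scales can pile up at a single point. The second difficulty is most serious in the uniform norm.

In this paper we determine the degree of approximation $E_N(f)$ by eignets with $N$ neurons. To describe the result, let $\D$ be the operator for which $G$ is the Green kernel. An eignet $\Psi$ satisfies $\D\Psi=0$ away from its centers. Let $e(f;U)$ be the distance from $f$ to the functions $F$ that satisfy $\D F=0$ on the open set $U$. If $e(f;U)>\lambda$, then every eignet within $\lambda$ of $f$ has a center in $U$. So $N$ disjoint sets of this kind force $N$ neurons. Our main result is that \emph{this is the only obstruction, and it is enough to test it on annuli}. If $\omega_N(f)$ is the largest level that the local errors reach simultaneously on $N$ well separated annuli, then in the uniform norm
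$$
\omega_{N+1}(f)\le E_N(f),\qquad E_{c(\e)N}(f)\le(1+\e)\,\omega_N(f)
$$
for every continuous $f$, every $N$ and every $\e>0$. In $L^p$, $1<p<\infty$, the quantity $N^{1/p}\omega_N(f)$ plays the same role, up to constants.

This has several consequences. First, it gives an equivalence theorem for every power rate. No value of $\beta$ is exceptional, and the rates are not limited by the smoothness of the kernel or by saturation. Second, the centers can be selected by a greedy rule from the local errors, after which only a convex problem for the coefficients remains. In the uniform norm the resulting network has, up to a constant factor, no more neurons than the best one, and its centers are as well separated as those in \cite{eignet}. Third, we obtain a direct theorem in the uniform norm for Besov spaces on the critical embedding line, the counterpart for eignets of the wavelet theorem of DeVore, Petrushev and Yu \cite{dpy}. Finally, we show that the annuli cannot be replaced by balls.

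Several of our ingredients have a history. Variations formed from local best approximations go back to Brudnyi \cite{br74}. Rings were used in multivariate piecewise polynomial approximation by Cohen, DeVore, Petrushev and Xu \cite{cdpx} and by Brudnyi \cite{br15}. Cutting $\D f$ into pieces with a partition of unity is the scheme of Vitushkin \cite{vit}. The decomposition of space into $O(N)$ cells with holes, and the counting argument for nested nets, come from computational geometry \cite{amnsw, hm}. Estimates for functions with scattered zeros are familiar in kernel approximation \cite{nww}. The new step is Theorem~\ref{loctheo}, which says that $O(N)$ zeros make a partition of unity on arbitrarily many scales almost contractive for the norm $\|\D v\|_{p'}$. It is proved by applying a commutator estimate to the pieces of $v$, rather than to $v$ itself, and absorbing the errors.

Our setting is the principal example of \cite{eignet}, the eigenfunctions of a smooth weighted Laplacian. We do not treat the more general orthonormal systems allowed there, or the case $p=1$, and we require more derivatives of $b$. The product assumption of \cite{eignet} is not used.

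Section~\ref{setupsect} contains the definitions and Section~\ref{mainsect} the main results. In Section~\ref{dualsect} we pass to a dual problem and state the localization theorem. The analytic and geometric lemmas are collected in Section~\ref{techsect}, and the theorems are proved in Section~\ref{proofsect}.

\section{The set up}\label{setupsect}

\subsection{The manifold}

Let $\XX$ be a compact, connected, $C^\infty$ Riemannian manifold without boundary, of dimension $\a\ge1$, with geodesic distance $\rho$. Let $\mu$ be a probability measure on $\XX$ with a smooth positive density. All functions are real valued, $\|\cdot\|_p$ is the norm of $L^p=L^p(\mu)$, and $\langle f,F\rangle=\int fF\,d\mu$. We write $X^p=L^p$ for $p<\infty$, and $X^\infty=C(\XX)$.

The weighted Laplacian $\LL$ is defined by $\langle\LL u,v\rangle=\int\nabla u\cdot\nabla v\,d\mu$. Let $\{\phi_j\}$ be an orthonormal basis with $\LL\phi_j=\ell_j^2\phi_j$, $0=\ell_0<\ell_1\le\cdots$, and let $\Pi_L$ be the span of the $\phi_j$ with $\ell_j\le L$. A constant rescaling of the metric does not change the class of kernels defined below, so we assume that the injectivity radius exceeds $10$.

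We fix
$$
1<p\le\infty,\qquad \beta>\a/p',\qquad m:=\beta-\a/p',
$$
where $1/p+1/p'=1$. Thus $1\le p'<\infty$ and $0<m<\beta$. The letters $c,c_1,\ldots$ stand for positive constants which may change from one occurrence to the next. They depend only on $\XX$, $\mu$, the kernel and the exponents under discussion. We write $A\sim B$ if $c_1A\le B\le c_2A$.

The open ball with center $y$ and radius $r$ is $B(y,r)$. We have $\mu(B(y,r))\le cr^\a$ for all $r>0$, and $\mu(B(y,r))\sim r^\a$ for $r\le 10$. A finite set $\C$ has cardinality $|\C|$ and minimal separation $q(\C)$. We fix sets $\N_0\subseteq\N_1\subseteq\cdots$ such that $\N_j$ is a maximal subset of $\XX$ with $q(\N_j)\ge2^{-j}$. Every ball of radius $2^{-j}$ meets $\N_j$, and
\begin{equation}\label{netcount}
|\N_j\cap B(y,r)|\le c(1+2^jr)^\a .
\end{equation}

\subsection{Eignets}

Let $S>\a+\beta$ be an integer, and let $b$ be an even, $S$ times continuously differentiable function such that
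\begin{equation}\label{mask}
b(t)\ge c_1(1+t)^{-\beta},\qquad |b^{(k)}(t)|\le c_2(1+t)^{-\beta-k},\qquad t\ge0,\ 0\le k\le S.
\end{equation}
The masks of type $\beta$ in \cite[Definition~2.3]{eignet}, with this $S$, have these properties. Let $G$ be the corresponding kernel. By \cite[Proposition~5.2]{eignet} and its proof, $G(\circ,y)\in X^p$, and its smoothed partial sums converge to it in $L^p$, uniformly in $y$. For a finite set $\C$, let $\G(\C)$ be the span of the functions $G(\circ,y)$, $y\in\C$. For real $N\ge0$ and $f\in X^p$, the \emph{degree of approximation with $N$ neurons} is
$$
E_N(f):=\inf_{|\C|\le N}\dist(p;f,\G(\C)),\qquad \dist(p;f,W):=\inf_{\Psi\in W}\|f-\Psi\|_p .
$$

The operator $\D$ is defined by $\langle\D f,\phi_j\rangle=\langle f,\phi_j\rangle/b(\ell_j)$. It is a symmetric bijection of $C^\infty(\XX)$, and it extends to distributions. We have
\begin{equation}\label{green}
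\langle G(\circ,y),\D v\rangle=v(y),\qquad v\in C^\infty(\XX).
\end{equation}

\subsection{Annuli and local errors}

\begin{definition}
For $f\in L^p$ and an open set $U\subseteq\XX$, the local error of $f$ on $U$ is
$$
e(f;U):=\inf\{\|f-F\|_p\ :\ F\in L^p,\ \D F=0\mbox{ on }U\}.
$$
\end{definition}

This is a seminorm in $f$. It increases with $U$ and does not exceed $\|f\|_p$. If $b(t)=(1+t^2)^{-k}$ with an integer $k$, then $e(f;U)$ is just the distance in $L^p(U)$ from $f$ to the solutions of $(1+\LL)^kF=0$ on $U$. In general $\D$ is not local.

\begin{definition}
An annulus with center $y$ is a set
$$
A=\{x: r<\rho(x,y)<t\},\quad 0<2r\le t\le1,\qquad\mbox{or}\qquad A=B(y,t),\quad 0<t\le1 .
$$
Its radii are $r$ and $t$ in the first case, and $t$ alone in the second; $t$ is the outer radius. Its double $A^*$ is $\{x: r/2<\rho(x,y)<2t\}$ or $B(y,2t)$, respectively. A finite family of annuli is separated if the doubles are pairwise disjoint. For integers $N\ge1$,
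$$
\omega_N(f):=\sup\Big\{\min_{1\le i\le N}e(f;A_i)\ :\ \{A_1,\ldots,A_N\}\mbox{ is separated}\Big\}.
$$
\end{definition}

Both $E_N(f)$ and $\omega_N(f)$ are nonincreasing in $N$. They depend on $p$, as does $e(f;U)$.

We record some elementary geometry. An annulus $A$ with outer radius $t$ has $\mu(A)\sim t^\a$. If $s$ is one of its radii, then $A^*\supseteq\{s/2<\rho(\circ,y)<2s\}$, so that
\begin{equation}\label{collar}
\mu(A^*\cap B(y,2s))\ge cs^\a .
\end{equation}
Further,
\begin{equation}\label{fat}
x\in A^*,\ 0<s\le2t\quad\Longrightarrow\quad A^*\cap B(x,s)\mbox{ contains a ball of radius }s/8.
\end{equation}
Indeed, the values of $\rho(\circ,y)$ on $A^*$ that lie within $s$ of $\rho(x,y)$ form an interval of length at least $7s/8$. The center of the ball may be taken on the geodesic ray from $y$ through $x$, at the distance from $y$ given by the midpoint of this interval.

\section{Main results}\label{mainsect}

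Our first theorem determines the degree of approximation of every function.

\begin{theorem}\label{maintheo}
For every $f\in X^p$ and every integer $N\ge1$,
\begin{equation}\label{mainest}
N^{1/p}\omega_{2N}(f)\le c_1E_N(f),\qquad E_{c_2N}(f)\le c_3N^{1/p}\omega_N(f).
\end{equation}
\end{theorem}

Neither inequality contains a sum over other values of $N$, and no regularity is assumed of $f$ or of the sequence $E_N(f)$. In the uniform norm we can say more. Here and below, $\kappa>0$ is an exponent that depends only on $\a$, $\beta$ and $p$.

\begin{theorem}\label{uniftheo}
Let $p=\infty$, $f\in C(\XX)$ and $0<\e\le1$.\\
{\rm (a)} For every integer $N\ge1$,
\begin{equation}\label{unifest}
\omega_{N+1}(f)\le E_N(f),\qquad E_{c\e^{-\kappa}N}(f)\le(1+\e)\,\omega_N(f).
\end{equation}
{\rm (b)} Let $\lambda>0$. There is $d\in(0,1]$ such that $e(f;B(y,d))\le\lambda$ for all $y\in\XX$. For any such $d$, the greedy construction in Section~\ref{proofsect} gives a set $\C$ with
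$$
\dist(\infty;f,\G(\C))\le(1+\e)\lambda,\qquad q(\C)\ge c\e^{\kappa}d,
$$
$$
|\C|\le c\e^{-\kappa}\min\{N\ge1: E_N(f)\le\lambda\}.
$$
{\rm (c)} If $\dist(\infty;f,\Pi_L)=O(L^{-\gamma})$ with $0<\gamma<\beta$, and $\lambda\le1$, then one may take $d=c(f)\lambda^{1/\gamma}$ in part {\rm (b)}.
\end{theorem}

For a function as in part (c), the construction of \cite{eignet} reaches the accuracy $\lambda$ with separation of the order $\lambda^{1/\gamma}$ and about $\lambda^{-\a/\gamma}$ neurons. Theorem~\ref{uniftheo} keeps this separation and reduces the number of neurons to a constant multiple of the least possible number for the function at hand.

We turn to the equivalence theorem. For $\gamma>0$, let $1/\tau=\gamma+1/p$, and put
$$
|f|_{p,\gamma}:=\sup\Big(\sum_i e(f;A_i)^\tau\Big)^{1/\tau},\qquad \|f\|_{p,\gamma}:=\|f\|_p+|f|_{p,\gamma},
$$
where the supremum is over all separated families. The functions $f\in X^p$ with $\|f\|_{p,\gamma}<\infty$ form a quasi--normed linear space $\V^p_\gamma$.

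\begin{theorem}\label{equivtheo}
Let $\gamma>0$.\\
{\rm (a)} If $N\ge1$, $f\in\V^p_\gamma$, and $\Psi$ is any eignet with at most $N$ neurons, then
\begin{equation}\label{jackbern}
E_N(f)\le cN^{-\gamma}\|f\|_{p,\gamma},\qquad \|\Psi\|_{p,\gamma}\le cN^\gamma\|\Psi\|_p .
\end{equation}
{\rm (b)} Let $\gamma_1>\gamma$ and $f\in X^p$. The following are equivalent:

{\rm (i)} $E_N(f)=O(N^{-\gamma})$ as $N\to\infty$;

{\rm (ii)} $\omega_N(f)=O(N^{-\gamma-1/p})$ as $N\to\infty$;

{\rm (iii)} $\inf\{\|f-F\|_p+\delta^{\gamma_1}\|F\|_{p,\gamma_1}: F\in\V^p_{\gamma_1}\}=O(\delta^\gamma)$ as $\delta\to0$.
\end{theorem}

The next theorem illustrates how the modulus is estimated, from above and from below. The Besov space $B^s_{\tau,\tau}(\XX)$ is defined in the usual way by local coordinates.

\begin{theorem}\label{exampletheo}
{\rm (a)} Let $\a/p'\le s\le\beta$ and $1/\tau=s/\a+1/p$. Then $B^s_{\tau,\tau}(\XX)$ is continuously embedded in $\V^p_{s/\a}$, and hence
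$$
E_N(f)\le cN^{-s/\a}\|f\|_{B^s_{\tau,\tau}},\qquad N\ge1.
$$
{\rm (b)} Let $0<\vartheta\le\a$, and let $\nu\ne0$ be a positive measure such that $\nu(B(x,r))\sim r^\vartheta$ for $x\in\supp\nu$, $0<r\le1$. Then $f=\int G(\circ,y)\,d\nu(y)$ satisfies
$$
E_N(f)\sim N^{-1/p'-m/\vartheta},\qquad N\ge1,
$$
with constants that depend on $\nu$.
\end{theorem}

Part (a) includes the uniform norm and the endpoint $s=\beta$. Part (b) with $\nu=\mu$ shows that a nonzero constant function has $E_N\sim N^{-\beta/\a}$, so part (a) is false for $s>\beta$. As $\vartheta$ decreases, every faster power rate occurs. Thus Theorem~\ref{equivtheo} has content beyond the saturation rate as well.

Our last theorem shows that no modulus formed from separated balls alone can serve in the uniform norm, whatever the value of $\beta$.

\begin{theorem}\label{balltheo}
Let $p=\infty$, $N\ge1$ and $\e>0$. There is $f\in C(\XX)$ with $\|f\|_\infty\le1$ and $E_N(f)\ge2/3$, such that of any two balls with radii at most $1$ and disjoint doubles, at least one has local error at most $\e$.
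\end{theorem}

\section{A dual formulation}\label{dualsect}

Both quantities that we wish to compare can be expressed by means of smooth test functions. In this form the coefficients of the eignets disappear, and the centers become zeros.

\begin{lemma}\label{duallemma}
Let $f\in L^p$, let $U$ be open and let $\C$ be finite. Then
\begin{align}
e(f;U)&=\sup\{|\langle f,\D u\rangle|: u\in C_c^\infty(U),\ \|\D u\|_{p'}\le1\},\label{edual}\\
\dist(p;f,\G(\C))&=\sup\{|\langle f,\D v\rangle|: v\in C^\infty(\XX),\ v|_\C=0,\ \|\D v\|_{p'}\le1\}.\label{distdual}
\end{align}
\end{lemma}

\begin{Proof}
Since $p'<\infty$, the dual of $L^{p'}$ is $L^p$. By the Hahn--Banach theorem, the norm of $f$ as a functional on a subspace of $L^{p'}$ equals the distance from $f$ to the annihilator of that subspace. The annihilator of $\D(C_c^\infty(U))$ consists of the $F$ with $\D F=0$ on $U$. This gives \eqref{edual}. Next, the functional $v\mapsto\langle F,\D v\rangle$ vanishes whenever $v|_\C=0$ if and only if it is a linear combination of the evaluations at the points of $\C$. By \eqref{green}, this means that $F\in\G(\C)$.
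\end{Proof}

To bound \eqref{distdual} by local errors, we must split a function that vanishes on $\C$ into pieces supported on annuli, without increasing its norm. The following theorem does this.

\begin{theorem}\label{loctheo}
Let $0<\e,d\le1$, and let $Y\subset\XX$ consist of $N\ge1$ points, any two of which are at least $d$ apart. There exist annuli $A_1,\ldots,A_n$ with $n\le cN$, functions $\theta_i\in C_c^\infty(A_i)$ with $\sum_i\theta_i=1$, and a set $\C$ with $|\C|\le c\e^{-\kappa}N$ and $q(\C)\ge c\e^\kappa d$, which have the following properties.\\
{\rm (a)} For each $i$, either $A_i^*\cap Y=\emptyset$ or $A_i$ is a ball of radius at most $d$.\\
{\rm (b)} If $v\in C^\infty(\XX)$ vanishes on $\C$, then
\begin{equation}\label{locest}
\Big(\sum_{i=1}^n\|\D(\theta_iv)\|_{p'}^{p'}\Big)^{1/p'}\le(1+\e)\|\D v\|_{p'} .
\end{equation}
{\rm (c)} For every $f\in L^p$,
\begin{equation}\label{locapprox}
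\dist(p;f,\G(\C))\le(1+\e)\big\|\big(e(f;A_i)\big)_{i=1}^n\big\|_{\ell^p}.
\end{equation}
\end{theorem}

\section{Technical preparation}\label{techsect}

Throughout this section, $u$ denotes a function in $C^\infty(\XX)$. We fix an integer $M>\beta$, and a number $m'$ that is not an integer and satisfies $m<m'<\beta$.

\subsection{Kernels}

For an even function $H$ supported on $[-1,1]$, let
$$
\Phi_L(H;x,y)=\sum_jH(\ell_j/L)\phi_j(x)\phi_j(y).
$$
The heat kernel of $\LL$ satisfies the Gaussian upper bound for times up to $1$ \cite{grig}. We may therefore use the localization theorem of Maggioni and Mhaskar \cite{mm}, in the form given in \cite[Theorem~5.1]{eignet}: if $R>\a$ is an integer and $H$ is $R$ times continuously differentiable, then
\begin{equation}\label{kernloc}
|\Phi_L(H;x,y)|\le c(R)\max_{0\le k\le R}\|H^{(k)}\|_\infty\,\frac{L^\a}{(1+L\rho(x,y))^R},\qquad L\ge1 .
\end{equation}

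Let $h$ be an even $C^\infty$ function, equal to $1$ on $[-1/2,1/2]$ and supported on $[-1,1]$, and let $\sigma_L$ be the operator with kernel $\Phi_L(h)$. We have $\LL_x^k\Phi_L(h;x,y)=L^{2k}\Phi_L(t^{2k}h(t);x,y)$. Hence \eqref{kernloc} and the interior elliptic estimates on balls of radius $1/L$ give, for all $k$ and $R$,
\begin{equation}\label{kernder}
|\nabla_x^k\Phi_L(h;x,y)|\le c(k,R)L^{\a+k}(1+L\rho(x,y))^{-R},\qquad L\ge1.
\end{equation}

Put $T_0=\sigma_1$, $T_j=\sigma_{2^j}-\sigma_{2^{j-1}}$ for $j\ge1$, and $\D_j=\D T_j$. The series $u=\sum T_ju$ and $\D u=\sum\D_ju$ converge in $C^\infty$. For $j\ge1$ the multiplier of $T_j$ is $g(\ell/2^j)$, where $g(t)=h(t)-h(2t)$ is supported on $1/4\le|t|\le1$. We apply \eqref{kernloc} with $R=S$ to $g(t)/b(2^jt)$ and use \eqref{mask}. This shows that the kernel of $\D_j$ satisfies
\begin{equation}\label{djkern}
|\D_j(x,z)|\le c2^{j(\a+\beta)}(1+2^j\rho(x,z))^{-S}.
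\end{equation}
The case $j=0$ is trivial, here and below, since $T_0$ has finite rank. As $S>\a+\beta$, summation gives
\begin{equation}\label{dlow}
\sum_{j=0}^n|\D_j(x,z)|\le c(2^{-n}+\rho(x,z))^{-\a-\beta},
\end{equation}
and consequently
\begin{equation}\label{doff}
|\D u(x)|\le c\int|u(z)|\,\rho(x,z)^{-\a-\beta}\,d\mu(z),\qquad x\notin\supp u .
\end{equation}
Applying \eqref{kernloc} to $g(t)t^{-2M}/b(2^jt)$, we obtain
\begin{equation}\label{djsmooth}
\|\D_ju\|_r\le c2^{j(\beta-2M)}\|\LL^Mu\|_r,\qquad j\ge1,\ 1\le r\le\infty .
\end{equation}
Applying it to $g(t)b(2^jt)$, we obtain $\|T_ju\|_{p'}\le c2^{-j\beta}\|\D u\|_{p'}$. Since $T_ju=\sigma_{2^{j+1}}T_ju$, \eqref{kernder} now yields, for each $k\ge0$,
\begin{equation}\label{blocks}
\|\nabla^kT_ju\|_{p'}\le c2^{j(k-\beta)}\|\D u\|_{p'},\qquad \|\nabla^kT_ju\|_\infty\le c2^{j(k-m)}\|\D u\|_{p'}.
\end{equation}
In particular, $\|u\|_\infty\le c\|\D u\|_{p'}$.

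For $0<s\le1$, a \emph{bump on $B(y,s)$} is a function $\chi\in C_c^\infty(B(y,s))$ such that $|\nabla^k\chi|\le s^{-k}$ for $0\le k\le2M$.

\begin{lemma}\label{bumplemma}
If $\chi$ is a bump on $B(y,s)$, then $|\D\chi(x)|\le cs^\a(s+\rho(x,y))^{-\a-\beta}$ for all $x$. In particular, $\|\D\chi\|_{p'}\le cs^{-m}$.
\end{lemma}

\begin{Proof}
For $\rho(x,y)\ge2s$ this follows from \eqref{doff}. For the other $x$, choose $n\ge0$ with $2^{-n}\sim s$. By \eqref{dlow}, $\sum_{j\le n}|\D_j\chi|\le cs^{-\beta}$. By \eqref{djsmooth}, $\sum_{j>n}|\D_j\chi|\le c2^{n(\beta-2M)}s^{-2M}\le cs^{-\beta}$.
\end{Proof}

\subsection{Functions with many zeros}

We measure the size of $u$ near $B(y,s)$ by
$$
J(u;y,s):=s^{\a/p'}\int|u(z)|\,(s+\rho(z,y))^{-\a-\beta}\,d\mu(z).
$$

\begin{lemma}\label{zerolemma}
There is $\delta_0\in(0,1]$ with the following property. If $0<s\le1$ and every point of $B(y,s)$ is within $\delta_0s$ of a zero of $u$, then
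\begin{equation}\label{growth}
|u(x)|\le cs^m\big(1+\rho(x,y)/s\big)^{m'}\|\D u\|_{p'},\qquad x\in\XX,
\end{equation}
and hence $J(u;y,s)\le c\|\D u\|_{p'}$.
\end{lemma}

\begin{Proof}
Let $\|\D u\|_{p'}=1$, and choose $n\ge0$ with $2^{-n}\sim s$. By \eqref{blocks}, $\|u-\sigma_{2^n}u\|_\infty\le cs^m$. Also by \eqref{blocks}, the norm of $\sigma_{2^n}u$ in the H\"older space $C^{m'}$ is at most $c\sum_{j\le n}2^{j(m'-m)}\le cs^{m-m'}$. Let $P$ be the Taylor polynomial of $\sigma_{2^n}u$ at $y$, of degree $\lfloor m'\rfloor$, in normal coordinates. Then
$$
|u(x)-P(x)|\le cs^m(1+\rho(x,y)/s)^{m'},\qquad x\in B(y,4).
$$
In particular, $|P|\le cs^m$ at the zeros of $u$ in $B(y,2s)$.

Let $Q$ be the supremum of $|P|$ on $B(y,s)$. Since $P$ has bounded degree, $|\nabla P|\le cQ/s$ on $B(y,2s)$. Hence $Q\le cs^m+c\delta_0Q$, and $Q\le cs^m$ if $\delta_0$ is small. It follows that $|P(x)|\le cs^m(1+\rho(x,y)/s)^{\lfloor m'\rfloor}$, which proves \eqref{growth} on $B(y,4)$. Outside this ball it is enough to note that $|u|\le c\le cs^{m-m'}$. The bound for $J$ follows by integration, since $m'<\beta$.
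\end{Proof}

We write $[\D,\chi]u=\D(\chi u)-\chi\D u$, and set $\eta=\min(1,\beta)/4$.

\begin{lemma}\label{commlemma}
If $\chi$ is a bump on $B(y,s)$ and $K\ge1$, then
$$
\|[\D,\chi]u\|_{p'}\le cK^{-\eta}\|\D u\|_{p'}+cK^{2M+\a}J(u;y,s).
$$
\end{lemma}

\begin{Proof}
Write $J=J(u;y,s)$, and choose $n\ge0$ with $K/s\le2^n<2K/s$. We treat the parts $\sigma_{2^n}u$ and $T_ku$, $k>n$, separately.

Let $x\in B(y,s)$. For all $z$ we have $s+\rho(z,y)\le4K(2^{-n}+\rho(x,z))$. Hence \eqref{kernder} and \eqref{dlow} give
$$
|\nabla^k\sigma_{2^n}u(x)|\le cK^{k+\a}s^{m-k}J,\qquad |\D\sigma_{2^n}u(x)|\le cK^{\a+\beta}s^{-\a/p'}J .
$$
By the first estimate, $\chi\sigma_{2^n}u$ is $cK^{2M+\a}s^mJ$ times a bump on $B(y,s)$. Lemma~\ref{bumplemma} and the second estimate now show that
$$
\|[\D,\chi]\sigma_{2^n}u\|_{p'}\le\|\D(\chi\sigma_{2^n}u)\|_{p'}+\|\chi\D\sigma_{2^n}u\|_{p'}\le cK^{2M+\a}J .
$$

Next let $k>n$. The operator $[\D_j,\chi]$ has the kernel $\D_j(x,z)(\chi(z)-\chi(x))$, and $|\chi(z)-\chi(x)|\le c(\rho(x,z)/s)^{2\eta}$. By Schur's test, \eqref{djkern} and \eqref{blocks},
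\begin{equation}\label{comm1}
\|[\D_j,\chi]T_ku\|_{p'}\le c2^{(j-k)\beta}(2^js)^{-2\eta}\|\D u\|_{p'},\qquad j\ge0.
\end{equation}
Since $2\eta<\beta$, the sum of these terms over $j\le k+2$ is at most $c(2^ks)^{-2\eta}\|\D u\|_{p'}$.

If $j>k+2$, then $\D_jT_k=0$. Using \eqref{djsmooth}, the Leibniz rule, \eqref{blocks} and $1/s\le2^k$, we get
$$
\|[\D_j,\chi]T_ku\|_{p'}=\|\D_j(\chi T_ku)\|_{p'}\le c2^{(j-k)(\beta-2M)}\|\D u\|_{p'} .
$$
The geometric mean of this bound and \eqref{comm1} is at most $c2^{(j-k)(\beta-M)}(2^ks)^{-\eta}\|\D u\|_{p'}$, which is summable over $j>k+2$. Thus $\|[\D,\chi]T_ku\|_{p'}\le c(2^ks)^{-\eta}\|\D u\|_{p'}$. Summation over $k>n$ completes the proof.
\end{Proof}

The point of the next proposition is that the number of zeros does not depend on the scale $s$.

\begin{prop}\label{zeroprop}
Let $y\in\XX$ and $0<s,\e\le1$. There is a set $Z=Z(y,s,\e)$ with $|Z|\le c\e^{-\kappa}$, contained in some $\N_j$ with $2^{-j}\ge c\e^\kappa s$, such that
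\begin{equation}\label{small}
J(u;y,s)\le\e\|\D u\|_{p'},\qquad \|[\D,\chi]u\|_{p'}\le\e\|\D u\|_{p'}
\end{equation}
whenever $u$ vanishes on $Z$ and $\chi$ is a bump on $B(y,s)$.
\end{prop}

\begin{Proof}
For $0<\delta\le1$, choose $j$ with $\delta_0\delta s/2<2^{-j}\le\delta_0\delta s$, and let $Z=\N_j\cap B(y,3s/\delta)$. By \eqref{netcount}, $|Z|\le c\delta^{-2\a}$. Every point of $B(y,2s/\delta)$ is within $\delta_0\delta s$ of $Z$.

Let $u|_Z=0$ and $\|\D u\|_{p'}=1$. For $z\in B(y,s/\delta)$, Lemma~\ref{zerolemma} applied to $B(z,\delta s)$ gives $|u(z)|\le c(\delta s)^m$. For the other $z$ we use \eqref{growth} for the ball $B(y,s)$. Together these give
$$
J(u;y,s)\le c(\delta^m+\delta^{\beta-m'}).
$$
In Lemma~\ref{commlemma} we take $K$ to be a large multiple of $\e^{-1/\eta}$, so that the first term is at most $\e/2$. Then \eqref{small} holds if $\delta=c\e^{\kappa'}$, with a small $c$ and
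$$
\kappa'=\frac{1+(2M+\a)/\eta}{\min(m,\beta-m')}.
$$
The assertion follows with $\kappa=2\a\kappa'$.
\end{Proof}

\subsection{Functions supported on annuli}

For an annulus $A$ with center $y$, let $J(u;A)$ be the maximum of $J(u;y,s)$ over the radii $s$ of $A$. If $u\in C_c^\infty(A)$ and $t$ is the outer radius, then
\begin{equation}\label{suppest}
\|u\|_\infty\le ct^m\|\D u\|_{p'},\qquad J(u;A)\le c\|\D u\|_{p'} .
\end{equation}
Indeed, $u$ vanishes on a ball of radius $t/2$ centered at distance $3t/2$ from $y$. Lemma~\ref{zerolemma} for this ball gives the first estimate, and this implies the bound for $J(u;y,t)$. If there is an inner radius $r$, then $u$ vanishes on $B(y,r)$, and the same lemma bounds $J(u;y,r)$.

\begin{lemma}\label{taillemma}
Let $A_1,\ldots,A_n$ be annuli such that no point lies in more than $c$ of their doubles, and let $u_i\in C_c^\infty(A_i)$. Then $W:=\sum_i|\D u_i|\,1_{\XX\setminus A_i^*}$ satisfies
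$$
\|W\|_{p'}\le c_1\Big(\sum_iJ(u_i;A_i)^{p'}\Big)^{1/p'} .
$$
\end{lemma}

\begin{Proof}
Consider one annulus $A$ with center $y$, a function $u\in C_c^\infty(A)$, and points $z\in A$, $x\notin A^*$. If $\rho(x,y)\ge2t$, then $\rho(x,z)\ge\rho(x,y)/2$. Otherwise $\rho(x,y)\le r/2$, and $\rho(x,z)\ge(r+\rho(z,y))/4$. In both cases \eqref{doff} gives
$$
|\D u(x)|\le cJ(u;A)\sum_ss^{-\a/p'}\big(1+\rho(x,y)/s\big)^{-\a-\beta},
$$
where $s$ runs over the radii of $A$.

Let $F\ge0$, $\|F\|_p\le1$, and let $\M F$ be its Hardy--Littlewood maximal function. By \eqref{collar},
$$
s^{-\a/p'}\int F(x)\big(1+\rho(x,y)/s\big)^{-\a-\beta}d\mu(x)\le cs^{\a/p}\inf_{B(y,2s)}\M F\le c\|1_{A^*}\M F\|_p .
$$
Hence $\langle W,F\rangle\le c\sum_iJ(u_i;A_i)\|1_{A_i^*}\M F\|_p$. Because the doubles have bounded overlap and $p>1$, the $\ell^p$ norm of the numbers $\|1_{A_i^*}\M F\|_p$ is at most $c\|\M F\|_p\le c$. H\"older's inequality completes the proof.
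\end{Proof}

\begin{prop}\label{besselprop}
If $\{A_i\}$ is a separated family and $f\in L^p$, then
$$
\|(e(f;A_i))\|_{\ell^p}\le c\|f\|_p .
$$
For $p=\infty$ this holds with $c=1$.
\end{prop}

\begin{Proof}
The case $p=\infty$ is trivial. In general, let $u_i\in C_c^\infty(A_i)$ and $\sum\|\D u_i\|_{p'}^{p'}\le1$. With $W$ as in Lemma~\ref{taillemma}, we have $|\sum\D u_i|\le\sum|\D u_i|1_{A_i^*}+W$. The first term on the right has norm at most $1$ in $L^{p'}$, since the doubles are disjoint. The second has norm at most $c$, by Lemma~\ref{taillemma} and \eqref{suppest}. Thus $\sum\langle f,\D u_i\rangle\le c\|f\|_p$. We take the supremum over the $u_i$ and use \eqref{edual}.
\end{Proof}

\subsection{Partitions of unity}

A Whitney partition of unity for the complement of $N$ points can have arbitrarily many members on the scales between a cluster and its surroundings. We merge these members into a single function supported on a wide annulus.

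\begin{prop}\label{partprop}
Let $Y$, $N$ and $d$ be as in Theorem~\ref{loctheo}. There are annuli $A_1,\ldots,A_n$, with $n\le cN$ and all radii at least $cd$, and nonnegative functions $\theta_i\in C_c^\infty(A_i)$ with $\sum\theta_i=1$, such that the following hold.\\
{\rm (a)} Either $A_i^*\cap Y=\emptyset$ or $A_i$ is a ball of radius at most $d$.\\
{\rm (b)} If $A_i$ is a ball, then $\theta_i/c$ is a bump on $A_i$. If $A_i$ has center $y$ and radii $r<t$, then $3r\le t$, and $\theta_i/c$ is the difference of a bump on $B(y,t)$ and a bump on $B(y,3r)$.\\
{\rm (c)} Each $A_i^*$ meets at most $c$ of the sets $A_k^*$.
\end{prop}

\begin{Proof}
\emph{Step 1: a telescoping sum.} Let $s_j=2^{-j}$, $j_0=3$, and let $j_1$ be the least integer with $100s_{j_1}\le d$. Choose $Y_{j_0}\subseteq Y_{j_0+1}\subseteq\cdots$ so that $Y_j$ is a maximal subset of $Y$ with separation at least $s_j$. Every point of $Y$ is at distance less than $s_j$ from $Y_j$, and $Y_{j_1}=Y$. Fix a smooth nonincreasing function $\psi$ on $[0,\infty)$, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Put
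$$
\chi_{j,y}=\psi(\rho(\circ,y)/s_j),\qquad \xi_j=1-\prod_{y\in Y_j}(1-\chi_{j,y}).
$$
Near any point only boundedly many factors differ from $1$, so $|\nabla^k\xi_j|\le cs_j^{-k}$ for $k\le2M$. Also $\xi_j(x)=1$ if $\rho(x,Y)\le2s_j$, and $\xi_j(x)=0$ if $\rho(x,Y)\ge4s_j$. Hence $0\le\xi_j-\xi_{j+1}\le\xi_j$, and this difference is supported where $s_j\le\rho(x,Y)\le4s_j$. We have
\begin{equation}\label{telescope}
1=(1-\xi_{j_0})+\sum_{j=j_0}^{j_1-1}(\xi_j-\xi_{j+1})+\sum_{y\in Y}\chi_{j_1,y}.
\end{equation}

\emph{Step 2: crowded pairs.} Let $j_0\le j<j_1$ and $y\in Y_j$. Call the pair $(j,y)$ \emph{crowded} if some $y'\in Y$ satisfies $s_j/4\le\rho(y,y')\le20s_j$, and \emph{isolated} otherwise. We claim that there are at most $cN$ crowded pairs.

Given such a pair, take $y''\in Y_{j+2}$ with $\rho(y',y'')<s_j/4$. Then $0<\rho(y,y'')<21s_j<s_{j-5}$. So at least one of $y$, $y''$ first appears in a set $Y_k$ with $j-5<k\le j+2$. We charge $(j,y)$ to that point. A given point is charged for at most seven values of $j$. For each of them it is charged only by points of $Y_j$ within distance $21s_j$, and there are at most $c$ of these. This proves the claim.

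\emph{Step 3: the pieces.} If $(j,y)$ is isolated, then $y$ is the only point of $Y_{j+1}$ in $B(y,20s_j)$. Therefore $\xi_j-\xi_{j+1}=\chi_{j,y}-\chi_{j+1,y}$ on $B(y,16s_j)$. It follows that
$$
\zeta_j:=\xi_j-\xi_{j+1}-\sum_{y:\ (j,y)\ {\rm isolated}}(\chi_{j,y}-\chi_{j+1,y})
$$
satisfies $0\le\zeta_j\le\xi_j-\xi_{j+1}$, and is supported within distance $4s_j$ of the points $y$ for which $(j,y)$ is crowded. We now rearrange \eqref{telescope} into pieces of three kinds.

(1) For each $y\in Y$, split the indices $j$ with $(j,y)$ isolated into maximal runs of consecutive integers. A run $j'\le j\le j''$ contributes the piece $\chi_{j',y}-\chi_{j''+1,y}$, with the annulus
$$
A=\{x: s_{j''}<\rho(x,y)<5s_{j'}\}.
$$
No point of $Y$ has its distance from $y$ in $[s_{j''}/4,20s_{j'}]$. Hence $\rho(x,y)/2\le\rho(x,Y)\le\rho(x,y)$ on $A^*$. Either $(j''+1,y)$ is crowded or $j''+1=j_1$, so there are at most $cN$ runs.

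(2) For each $j$, take a nonnegative partition of unity on $\XX$ consisting of bounded multiples of bumps on the balls $B(z,s_j/8)$, $z\in\N_{j+5}$. We split $\zeta_j$ with it and keep the nonzero pieces, with these balls as their annuli. There are at most $c$ pieces for each crowded pair, and $\rho(x,Y)\sim s_j$ on their doubles. In the same way, with $j=j_0$, we split $1-\xi_{j_0}$ into at most $c$ pieces.

(3) Each $\chi_{j_1,y}$, $y\in Y$, is a piece, with the ball $B(y,5s_{j_1})$.

All the assertions except (c) are now clear.

\emph{Step 4: neighbors.} We attach pairs $(j,y)$, $y\in Y_j$, to the pieces. A run receives its own pairs. A piece of $\zeta_j$ receives a crowded pair $(j,y)$ with $y$ within $5s_j$ of its center. The pieces of $1-\xi_{j_0}$ receive one fixed pair $(j_0,y)$, and $\chi_{j_1,y}$ receives $(j_1,y)$. Each pair is attached to at most $c$ pieces. Let $\Delta(x)=\max(\rho(x,Y),s_{j_1})$. By Step 3, if $x\in A_k^*$, then some pair $(j,z)$ attached to $\theta_k$ satisfies
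\begin{equation}\label{attached}
s_j\sim\Delta(x),\qquad \rho(x,z)\le cs_j .
\end{equation}

If $A_i$ is a ball of radius $t$, then $\Delta\sim t$ on $A_i^*$. Since $Y_j$ has separation at least $s_j$, at most $c$ pairs satisfy \eqref{attached} for some $x\in A_i^*$. This proves (c) for balls.

Suppose that $A_i$ comes from a run $j'\le j\le j''$ at $y$. Then $\Delta(x)\sim\rho(x,y)$ on $A_i^*$. For any fixed $C$, the same count applies to the parts of $A_i^*$ where $\rho(x,y)\le Cs_{j''}$ or $\rho(x,y)\ge s_{j'}/C$. If $C$ is a large enough constant, then for the remaining $x\in A_i^*$, \eqref{attached} forces $j'<j<j''$ and $\rho(y,z)<20s_{j'}$. Then $\rho(y,z)<s_{j''}/4$, and $z=y$ because both points lie in $Y_j$. The pair $(j,y)$ is attached to $\theta_i$ alone. This proves (c).
\end{Proof}

\section{Proofs of the main results}\label{proofsect}

\noindent\textsc{Proof of Theorem~\ref{loctheo}.}
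We take $A_i$ and $\theta_i$ from Proposition~\ref{partprop}, which gives part (a). Let $\e'$ be a small constant multiple of $\e$. Let $\C$ be the union of the sets $Z(y,s,\e')$ of Proposition~\ref{zeroprop}, over the at most $2n$ balls $B(y,s)$ that occur in Proposition~\ref{partprop}(b). Then $|\C|\le c\e^{-\kappa}N$. Since the sets $\N_j$ are nested and $s\ge cd$, we also have $q(\C)\ge c\e^\kappa d$.

Let $v$ vanish on $\C$, and put
$$
u_i=\theta_iv,\qquad a_i=\|\D u_i\|_{p'},\qquad {\bf a}=(a_1,\ldots,a_n).
$$
Each $u_i$ also vanishes on all of $\C$. Noting that $J(u;y,r)\sim J(u;y,3r)$, we obtain from \eqref{small} that
\begin{equation}\label{piecesmall}
J(u_i;A_i)\le c\e'a_i,\qquad \|[\D,\theta_k]u_i\|_{p'}\le c\e'a_i,\qquad 1\le i,k\le n .
\end{equation}
By Lemma~\ref{taillemma} and Proposition~\ref{partprop}(c), the function $W=\sum_i|\D u_i|1_{\XX\setminus A_i^*}$ satisfies
\begin{equation}\label{wsmall}
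\|W\|_{p'}\le c\e'\|{\bf a}\|_{\ell^{p'}} .
\end{equation}

Let $I_k$ be the set of $i$ for which $A_i^*$ meets $A_k^*$. If $i\notin I_k$, then $\theta_k$ vanishes on $A_i^*$. In that case $\theta_ku_i=0$ and $[\D,\theta_k]u_i=-\theta_k\D u_i$. Since $v=\sum_iu_i$,
$$
\D u_k=\theta_k\D v+\sum_{i}[\D,\theta_k]u_i=\theta_k\D v+\sum_{i\in I_k}[\D,\theta_k]u_i-\theta_k\sum_{i\notin I_k}\D u_i .
$$
The last term is bounded in absolute value by $\theta_kW$. By \eqref{piecesmall},
$$
a_k\le\|\theta_k\D v\|_{p'}+c\e'\sum_{i\in I_k}a_i+\|\theta_kW\|_{p'} .
$$
We take the $\ell^{p'}$ norm in $k$. The relation $i\in I_k$ is symmetric and $|I_k|\le c$. Moreover, $\sum_k\theta_k^{p'}\le1$. With \eqref{wsmall}, we conclude that
$$
\|{\bf a}\|_{\ell^{p'}}\le\|\D v\|_{p'}+c\e'\|{\bf a}\|_{\ell^{p'}} .
$$
The left hand side is finite, because $v$ is smooth and $n$ is finite. If $c\e'\le\e/2$, we may absorb the last term, and \eqref{locest} follows.

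Finally, \eqref{edual} gives $|\langle f,\D v\rangle|\le\sum_ie(f;A_i)a_i$. Now \eqref{locapprox} follows from H\"older's inequality, \eqref{locest} and \eqref{distdual}.
\qed

To apply Theorem~\ref{loctheo} we must choose $Y$ and $d$. We note first that
\begin{equation}\label{tinyballs}
\lim_{d\to0}\ \sup_{y\in\XX}e(f;B(y,d))=0,\qquad f\in X^p .
\end{equation}
Indeed, for smooth $F$, \eqref{edual} and \eqref{suppest} give $e(f;B(y,d))\le\|f-F\|_p+cd^{m+\a}\|\D F\|_\infty$, and smooth functions are dense in $X^p$. The set $Y$ is found by the familiar rule of selecting the smallest set first.

\begin{prop}\label{greedyprop}
Let $f\in X^p$, $\lambda>0$, $0<\e,d\le1$, and suppose that $e(f;B(y,d))\le\lambda$ for all $y$. Suppose also that there is no separated family of $N$ annuli whose local errors all exceed $\lambda$. Then there is a set $\C$, constructed without reference to $N$, such that
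$$
|\C|\le c\e^{-\kappa}N,\qquad q(\C)\ge c\e^\kappa d,\qquad \dist(p;f,\G(\C))\le(1+\e)(cN)^{1/p}\lambda .
$$
\end{prop}

\begin{Proof}
Call an annulus \emph{heavy} if its local error exceeds $\lambda$. A heavy annulus has outer radius greater than $d$. We start with a set $Y$ consisting of one point of $\N_0$. At step $i$, consider the heavy annuli whose doubles miss the current $Y$. If there are none, we stop. Otherwise we select one of them, with center $y_i$ and outer radius $t_i$, so that $t_i$ is at most twice the infimum of their outer radii. We then add to $Y$ the set
$$
\N_j\cap B(y_i,3t_i),\qquad\mbox{where }t_i/16<2^{-j}\le t_i/8 .
$$
By \eqref{netcount}, this adds at most $c$ points.

The selected annuli are separated. To see this, let $A$ be selected after step $i$. Its outer radius is at least $t_i/2$. Suppose that $A^*$ contains a point $x\in B(y_i,2t_i)$. By \eqref{fat}, $A^*\cap B(x,t_i)$ contains a ball of radius $t_i/8$. This ball contains a point added at step $i$, which contradicts the choice of $A$.

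Hence the process stops after fewer than $N$ selections. The final set $Y$ has at most $cN$ points, any two of them are at least $d/16$ apart, and $Y$ meets the double of every heavy annulus. We apply Theorem~\ref{loctheo} to $Y$, with $d/16$ in place of $d$. By part (a) of that theorem none of its annuli is heavy, and \eqref{locapprox} gives the result.
\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{maintheo}.}
Let $\Psi$ have at most $N$ neurons, and let $A_1,\ldots,A_{2N}$ be separated. At least $N$ of these annuli contain no center of $\Psi$. On each of them $\D\Psi=0$, so $e(f;A_i)=e(f-\Psi;A_i)$. Proposition~\ref{besselprop} gives
$$
N^{1/p}\min_ie(f;A_i)\le c\|f-\Psi\|_p ,
$$
and this proves the first inequality. For the second, we apply Proposition~\ref{greedyprop} with $\e=1$, any $\lambda>\omega_N(f)$, and $d$ given by \eqref{tinyballs}. We then let $\lambda$ decrease to $\omega_N(f)$.
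\qed

\noindent\textsc{Proof of Theorem~\ref{uniftheo}.}
If $\Psi$ has at most $N$ neurons, then one of any $N+1$ disjoint annuli contains no center of $\Psi$, and its local error is at most $\|f-\Psi\|_\infty$. This proves the first inequality in \eqref{unifest}. The second follows from Proposition~\ref{greedyprop} as above, since $(cN)^{1/p}=1$.

In part (b), the existence of $d$ is \eqref{tinyballs}. Annuli with outer radius greater than $d$ have measure at least $cd^\a$, so $\omega_N(f)\to0$, and $E_N(f)\to0$ by part (a). Let $N\ge1$ be least with $E_N(f)\le\lambda$. Then $\omega_{N+1}(f)\le\lambda$, and Proposition~\ref{greedyprop} applies with $N+1$ in place of $N$.

Under the hypothesis of part (c), $\|f-\sigma_{2^n}f\|_\infty\le c(f)2^{-n\gamma}$. Since $\D_j$ annihilates $\Pi_{2^{j-2}}$ for $j\ge1$, \eqref{djkern} gives $\|\D_jf\|_\infty\le c(f)2^{j(\beta-\gamma)}$. With $2^{-n}\sim d$, \eqref{edual} and \eqref{suppest} yield
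$$
e(f;B(y,d))\le\|f-\sigma_{2^n}f\|_\infty+cd^{\beta}\sum_{j\le n}\|\D_jf\|_\infty\le c(f)d^\gamma .
$$
This proves part (c).
\qed

\noindent\textsc{Proof of Theorem~\ref{equivtheo}.}
By the definitions, $\omega_N(f)\le N^{-1/\tau}|f|_{p,\gamma}$. Hence \eqref{mainest} gives $E_{c_2N}(f)\le cN^{-\gamma}|f|_{p,\gamma}$. Together with $E_N(f)\le\|f\|_p$ for small $N$, this proves the first inequality in \eqref{jackbern}. In a separated family, at most $N$ annuli have $e(\Psi;A_i)\ne0$. H\"older's inequality and Proposition~\ref{besselprop} therefore give $|\Psi|_{p,\gamma}\le cN^{1/\tau-1/p}\|\Psi\|_p$, which is the second inequality.

The equivalence of (i) and (ii) follows from \eqref{mainest} and monotonicity. The equivalence with (iii) follows from \eqref{jackbern} by the standard argument \cite[Chapter~7]{dl}, which we recall. For every $F\in\V^p_{\gamma_1}$,
$$
E_N(f)\le\|f-F\|_p+cN^{-\gamma_1}\|F\|_{p,\gamma_1},
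$$
so (iii) implies (i). If (i) holds, choose $\Psi_k$ with at most $2^k$ neurons and $\|f-\Psi_k\|_p=O(2^{-k\gamma})$. Then $\|\Psi_k-\Psi_{k-1}\|_{p,\gamma_1}=O(2^{k(\gamma_1-\gamma)})$. A fixed positive power of $|\cdot|_{p,\gamma_1}$ is subadditive, so $\|\Psi_k\|_{p,\gamma_1}=O(2^{k(\gamma_1-\gamma)})$. Taking $F=\Psi_k$ with $2^{-k}\sim\delta$ gives (iii).
\qed

\noindent\textsc{Proof of Theorem~\ref{exampletheo}.}
(a) The conditions on $s$ mean that $\tau\le1$ and $(m+\a)\tau\ge\a$. We use the atomic decomposition of Frazier and Jawerth \cite{fj} in local coordinates. It gives $f=\sum_k\lambda_ka_k^{-\a/p}\chi_k$, where $\chi_k$ is a bump on a ball of radius $a_k\le1$ and $\sum|\lambda_k|^\tau\le c\|f\|^\tau_{B^s_{\tau,\tau}}$. Since $\tau\le1$, the series converges absolutely in $X^p$. So it is enough to prove that
\begin{equation}\label{atomest}
\sum_i\big(a^{-\a/p}e(\chi;A_i)\big)^\tau\le c
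\end{equation}
for every bump $\chi$ on a ball $B(z,a)$ and every separated family.

Fix $l\ge0$, put $R=2^la$, and consider the annuli of the family with $R\le a+\rho(z,A_i)<2R$. Let $t_i$ be their outer radii.

Those with $t_i\le R$ are disjoint subsets of $B(z,4R)$, so $\sum t_i^\a\le cR^\a$. For them, \eqref{edual}, \eqref{suppest} and Lemma~\ref{bumplemma} give
$$
a^{-\a/p}e(\chi;A_i)\le ca^{\a/p'}R^{-\a-\beta}t_i^{m+\a}=c2^{-l\a/p'}(t_i/R)^{m+\a}.
$$
Their contribution to \eqref{atomest} is at most $c2^{-l\a\tau/p'}$.

If $t_i>R$, then by \eqref{fat}, $A_i^*\cap B(z,3R)$ contains a ball of radius $R/8$. There are thus at most $c$ such annuli. For $l\le1$ we use $a^{-\a/p}e(\chi;A_i)\le a^{-\a/p}\|\chi\|_p\le c$. For $l\ge2$, every $u\in C_c^\infty(A_i)$ vanishes on $B(z,3R/4)$. Lemma~\ref{zerolemma} and \eqref{doff} then give $|\D u|\le cR^{-\a/p'}\|\D u\|_{p'}$ on $B(z,a)$, and hence $a^{-\a/p}e(\chi;A_i)\le c2^{-l\a/p'}$. Summation over $l$ proves \eqref{atomest}. The estimate for $E_N$ follows from \eqref{jackbern}.

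(b) By \eqref{green}, $\langle f,\D u\rangle=\int u\,d\nu$. So $e(f;A)=0$ if $A$ misses $\supp\nu$. Otherwise $e(f;A)\le ct^{m+\vartheta}$ by \eqref{suppest}, where $t$ is the outer radius.

For $0<s\le1$, the $s$--neighborhood of $\supp\nu$ has $\mu$--measure at most $cs^{\a-\vartheta}$. By \eqref{fat}, a separated family therefore has at most $cs^{-\vartheta}$ members that meet $\supp\nu$ and have outer radius at least $s$. It follows that $\omega_N(f)\le cN^{-1-m/\vartheta}$.

Conversely, there are $N$ separated balls of radius $s\sim N^{-1/\vartheta}$ centered on $\supp\nu$. On each of them we test with a nonnegative bump that is at least $c$ on the concentric ball of half the radius. Lemma~\ref{bumplemma} shows that each local error is at least $cs^{\vartheta+m}$. Thus $\omega_N(f)\sim N^{-1-m/\vartheta}$, and Theorem~\ref{maintheo} completes the proof.
\qed

\noindent\textsc{Proof of Theorem~\ref{balltheo}.}
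Here $p'=1$ and $m+\a=\beta$. Fix $y\in\XX$, let $R\ge100$, and put $s_k=R^{-k}$ and $\chi_k=\psi(\rho(\circ,y)/s_k)$ for $k\ge1$, with $\psi$ as in the proof of Proposition~\ref{partprop}. By Proposition~\ref{zeroprop} there are sets $Z_k$ of at most $n_0$ points, with $n_0$ independent of $k$ and $R$, such that
$$
\|[\D,\chi_k]v\|_1\le\tfrac1{10}\|\D v\|_1\qquad\mbox{if }v|_{Z_k}=0 .
$$
Let $w_k\ge0$ be smooth, with integral $1$ and support in $\Gamma_k=\{s_k<\rho(\circ,y)<2s_k\}$.

Split the first $(N+1)(2n_0+3)$ positive integers into $N+1$ blocks of $2n_0+3$ consecutive integers. Consider a block with ends $k'<k''$. It has $2n_0+1$ interior indices $k$. So there are numbers $\lambda_k$ with $\sum|\lambda_k|=1$ such that $v=\D^{-1}(\sum\lambda_kw_k)$ vanishes on $Z_{k'}\cup Z_{k''}$. The function $u=(\chi_{k'}-\chi_{k''})v$ is supported in the annulus $A=\{2s_{k''}<\rho(\circ,y)<5s_{k'}\}$. Since $\chi_{k'}-\chi_{k''}=1$ on the support of $\D v$, and $\|\D v\|_1=1$, we have $\|\D u-\D v\|_1\le1/5$. The $N+1$ annuli obtained in this way are separated.

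Choose $f=F(\log\rho(\circ,y))$, where $|F|\le1$ and $F$ has Lipschitz constant at most $c/\log R$, so that $f={\rm sign}\,\lambda_k$ on $\Gamma_k$ for all interior indices $k$, and $f=0$ near $y$ and outside $B(y,s_1)$. For each block, $\langle f,\D v\rangle=1$, and so $e(f;A)\ge(4/5)/(6/5)=2/3$. By \eqref{unifest}, $E_N(f)\ge2/3$.

Of two balls with disjoint doubles, one is a ball $B(z,t)$ with $\rho(z,y)\ge2t$. Let $u\in C_c^\infty(B(z,t))$ and $\|\D u\|_1\le1$. By \eqref{suppest}, $\|u\|_1\le ct^\beta$. By \eqref{doff}, $|\D u(x)|\le ct^\beta\rho(x,z)^{-\a-\beta}$ outside $B(z,3t/2)$. Inside that ball, $\rho(x,y)\sim\rho(z,y)$. Therefore
$$
|\langle f-f(z),\D u\rangle|\le\frac{c}{\log R}\int\Big|\log\frac{\rho(x,y)}{\rho(z,y)}\Big|\,|\D u(x)|\,d\mu(x)\le\frac{c}{\log R}.
$$
Finally, $f(z)\ne0$ only if $t<1/R$, so $|f(z)\langle1,\D u\rangle|\le|f(z)|\,\|u\|_1/b(0)\le cR^{-\beta}$. By \eqref{edual}, $e(f;B(z,t))\le\e$ once $R$ is large enough.
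\qed

\end{document}
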